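\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bD}{{\bf D}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\eD}{{\cal D}}
\newcommand{\eX}{{\cal X}}
\newcommand{\eY}{{\cal Y}}
\newcommand{\eZ}{{\cal Z}}
\newcommand{\eK}{{\cal K}}
\newcommand{\eG}{{\cal G}}
\newcommand{\eT}{{\cal T}}
\newcommand{\eL}{{\cal L}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Erc}{E_{\rm rc}}
\newcommand{\Eex}{E_{\rm ex}}
\newcommand{\Rcr}{R_{\rm cr}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{The Error Exponent and the Redundancy of\\ Real Slepian-Wolf Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
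\maketitle

\begin{abstract}
A real Slepian-Wolf code multiplies the source vector by a real matrix and
quantizes each component of the product. Dey, Jaggi and Langberg proved that
random codes of this kind have average error probability at most
$2^{-cn/\log n}$ at rates above $H(Y|X)$. We show that almost every code in
their ensemble has error probability $2^{-\Omega(n)}$, and for integer
alphabets we find the exact exponent. Below the critical rate it comes
arbitrarily close to the best exponent of any fixed-rate Slepian-Wolf code.
We then optimize over all matrices with entries in a fixed finite set of
integers and over all interval quantizers. Under mild conditions, for a
subexponential error probability $\xi=o(1/\log n)$, the least possible
excess of the rate over $H(Y|X)$ is asymptotic to
\[
\frac{H(Y|X)}{\log n}\,\log\frac{\Var(Y)}{\mathrm{mmse}(Y|X)}
+\sqrt{\frac{2V\ln(1/\xi)}{n}},
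\]
where $V$ is the conditional varentropy. Our converse also shows that the
linear programming relaxation of the decoder cannot reach the Slepian-Wolf
limit for dependent binary sources, whatever the matrix.
\end{abstract}

\section{Introduction}

The theorem of Slepian and Wolf~\cite{SW} says that a source $Y$ can be
described with about $H(Y|X)$ bits per symbol even if the correlated source
$X$ is seen only by the decoder. Dey, Jaggi and Langberg~\cite{DJL} showed
that the encoder may be a real linear map followed by scalar quantization,
as in compressed sensing. They called such codes {\em Real Slepian-Wolf
Codes} (RSWCs). Their main theorem gives an error probability of at most
$2^{-cn/\log n}$ at block-length $n$ and a fixed gap to $H(Y|X)$. Codes
that are linear over a finite field reach $2^{-cn}$ with a constant that is
optimal at low rates~\cite{Csi}. This paper determines how much is lost by
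working over $\Real$, first in error probability and then in rate.

The factor $\log n$ in the exponent is caused by rare matrices. We prove
that almost every code of~\cite{DJL}, with the encoder unchanged, has a
positive error exponent. For integer alphabets we compute this exponent
exactly, up to the rate at which the error probability becomes zero. Below
the critical rate it meets the sphere-packing bound as the quantizer
parameter of~\cite{DJL} tends to zero.

In rate there is an unavoidable loss. The side information partly predicts
each real projection, so each row of the matrix wastes a constant number of
bits. A matrix with bounded integer entries needs order $n/\log n$ rows.
The redundancy therefore contains a term of order $1/\log n$, which is
absent for unrestricted codes. We find its coefficient by a code
construction and a matching converse. The coefficient depends on the minimum
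mean square error (MMSE) of estimating $Y$ from $X$.

The conclusion of~\cite{DJL} asks for structured matrices for which the
integer program (IP) solved by the decoder is equivalent to its linear
programming (LP) relaxation. We show that the relaxation needs a number of
rows proportional to $n$. Since every row wastes bits, the rate of such
codes stays bounded away from $H(Y|X)$.

Section~\ref{sec:back} reviews earlier work and the tools we use.
Section~\ref{sec:model} defines the codes and states the results. The error
exponent is treated in Sections~\ref{sec:exp} and~\ref{sec:exact}, the
redundancy in Sections~\ref{sec:ach} and~\ref{sec:conv}, and LP decoding in
Section~\ref{sec:lp}. Section~\ref{sec:multi} extends the exponential bound
to several encoders, and Section~\ref{sec:concl} lists what remains open.

\section{Background and Definitions}\label{sec:back}

The pairs $(X_j,Y_j)$, $1\le j\le n$, are i.i.d.\ with law $p$ on
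$\eX\times\eY$. Both alphabets are finite and $\eY\subset\Real$. The encoder
sees $\bY$, and the decoder sees the encoder's message and $\bX$. This is
the corner point $(H(X),H(Y|X))$ of the Slepian-Wolf (SW) rate-region. We
write $\log$ for the binary logarithm and $|u|^+=\max(u,0)$. We put
\[
H=H(Y|X),\qquad V=\Var\bigl(\log p(Y|X)\bigr),
\]
and assume $H>0$. Entropies under another law $Q$ are written $H_Q$. The
standard estimates for types~\cite{CT} and Hoeffding's inequality are used
freely.

\subsection{Unrestricted SW codes}

The {\em random coding exponent} is
\[
\Erc(R)=\min_Q\ \bigl[D(Q\|p)+|R-H_Q(Y|X)|^+\bigr].
\]
It is nondecreasing, $1$-Lipschitz, and positive for $R>H$. Let
$Q^\circ(x,y,y')$ be the law proportional to $\sqrt{p(x,y)p(x,y')}$. The
{\em critical rate} is $\Rcr=H_{Q^\circ}(Y|X)$. Below it, the sphere-packing
bound takes the following form.

\begin{theorem}[\cite{Gal,CK}]\label{thm:sp}
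If $R<\Rcr$, every sequence of codes with at most $2^{nR+o(n)}$ messages has
error probability at least $2^{-n\Erc(R)-o(n)}$.
\end{theorem}

For a subexponentially small error probability $\xi$, the redundancy of
unrestricted fixed-rate codes is governed by the term
$\sqrt{2V\ln(1/\xi)/n}$; see He et al.~\cite{He}.

\subsection{Codes that are linear over a finite field}

Csisz\'ar~\cite{Csi} proved that such codes attain $\Erc$ under minimum
entropy decoding. He also obtained an expurgated exponent by counting the
kernel vectors of each type. Section~\ref{sec:exp} follows his counting once
a suitable collision bound over $\Real$ is available. The fact that a typical
code can be much better than the ensemble average is familiar from Barg and
Forney~\cite{BF} and, for SW coding, from Tamir and Merhav~\cite{TM}.

\subsection{Codes that are linear over the reals}

The closest earlier result is the main theorem of~\cite{DJL}. It concerns
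the ensemble recalled in Section~\ref{sec:model}.

\begin{theorem}[\cite{DJL}]\label{thm:djl}
For small $\epsilon>0$ and large $n$, the ensemble
${\cal C}(n,H+3\epsilon,\epsilon)$ has rate $H+O(\epsilon)$ and average
error probability at most $2^{-cn/\log n}$.
\end{theorem}

Without side information or quantization, recovery from integer linear
measurements is known as coin weighing or as the pooled data problem.
Erd\H{o}s and R\'enyi~\cite{ER} showed that $(2\log3+o(1))n/\log n$ random
weighings distinguish all binary vectors. The zero-error case of
Theorem~\ref{thm:main} below is an analogue of their bound. El Alaoui et
al.~\cite{ElA} and Scarlett and Cevher~\cite{SC} found, to first order, the
number of pooled tests needed for a vanishing error probability. It has also
been observed that the leading bits of quantized projections are partly
redundant, the more so given side information~\cite{Bou,Gou}.
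Lemma~\ref{lem:loss} measures this effect. We know of no earlier
determination of the error exponent or the redundancy of RSWCs.

\subsection{Probabilistic tools}

We use the Berry-Esseen theorem for convex sets, in Rai\v{c}'s explicit
version of a result of Bentkus.

\begin{theorem}[{\cite[Theorem 1.1]{Rai}}]\label{thm:be}
Let $Z_1,\dots,Z_n$ be independent zero-mean vectors in $\Real^d$ whose sum
has identity covariance. For every measurable convex set $C$,
\[
\Bigl|\Pr\Bigl\{\sum_jZ_j\in C\Bigr\}-{\cal N}(0,I)(C)\Bigr|
\le(42d^{1/4}+16)\sum_j\Ex\|Z_j\|^3 .
\]
\end{theorem}

Two concentration results are also needed. An $m\times n$ matrix with
$m\le n$ and bounded i.i.d.\ zero-mean entries has operator norm
$O(\sqrt n)$ with probability at least $1-2e^{-n}$
\cite[Theorem 4.4.5]{Ver}. A function of a uniformly random permutation of
$n$ objects that changes by $O(1/n)$ under any transposition deviates from
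its mean by more than $u$ with probability at most $2e^{-cnu^2}$~\cite{Mau}.

\section{RSWC Model and Main Results}\label{sec:model}

\noindent{\bf RSWC Encoder:}
An encoder consists of a real $m\times n$ matrix $\bD$ with rows $\bD_i$
and, for each row, a partition of $\Real$ into $M_i\ge2$ intervals, called
cells. It sends the indices $\hat U_i$ of the cells that contain $\bD_i\bY$,
with no further coding. Its rate is $R=\frac1n\sum_i\log M_i$.

The ensemble ${\cal C}(n,r,\epsilon)$ of~\cite{DJL} is the following special
case, where $r>0$ and $0<\epsilon<1/2$. There are
$m=\lceil2nr/\log n\rceil$ rows. The entries are i.i.d.\ with a
non-degenerate zero-mean law $p_D$ on a finite set $\eD\subset\Real$. The
interval $I_q=(-n^{1/2+\epsilon},n^{1/2+\epsilon})$ is cut into steps of
length $\Delta_n=2n^{-\epsilon}$, and the two outer cells are extended to
infinity. The rate is $(1+4\epsilon)r+o(1)$.

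\noindent{\bf RSWC Decoder:}
Among the sequences $\by$ that agree with the message, the maximum a
posteriori (MAP) decoder picks one that maximizes $p(\bx,\by)$. The minimum
entropy decoder (MED) picks one that minimizes the empirical conditional
entropy given $\bx$, and does not need to know $p$. Their error
probabilities for a fixed matrix are $P_e^{\rm MAP}(\bD)$ and
$P_e^{\rm MED}(\bD)$.

To state the exponent, let $\eZ=\eY-\eY$ and
\[
B(z)=\sum_{x}\ \sum_{y'-y=z}\sqrt{p(x,y)p(x,y')},\qquad
\eZ_p=\{z\in\eZ:B(z)>0\}.
\]
The function $B$ is even. Since $H>0$, the set $\eZ_p$ contains a nonzero
element as well as $0$. For a law $T$ on $\eZ_p$ put
$J(T)=\sum_zT(z)\log(T(z)/B(z))$, and define
\[
\Eex(r)=r+\min_{T:\,H(T)\ge r}J(T),\qquad
E(r)=\max\{\Erc(r),\Eex(r)\}.
\]
Both functions are nondecreasing, and both are $+\infty$ for
$r>\log|\eZ_p|$.

Our first result replaces $n/\log n$ by $n$ in the exponent of
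Theorem~\ref{thm:djl}, for almost every matrix.

\begin{theorem}\label{thm:main}
There is a sequence $\delta_n=O(\log\log n/\log n)$ such that, for large
$n$ and with probability at least $1-2^{-cn/\log n}$, a code drawn from
${\cal C}(n,r,\epsilon)$ satisfies
\[
P_e^{\rm MED}(\bD)\le2^{-n(\Erc(r)-\delta_n)},\qquad
P_e^{\rm MAP}(\bD)\le2^{-n(E(r-\delta_n)-\delta_n)}
\]
simultaneously for all sources $p$ on $\eX\times\eY$. In particular, if
$r>\log|\eZ_p|$ then MAP decoding makes no errors.
\end{theorem}

By Theorem~\ref{thm:sp}, at a rate $R<\Rcr$ this exponent is within
$4\epsilon R$ of the best exponent of any code. The next result shows that
$E(r)$ is the true exponent of the ensemble, also above the critical rate.
It also shows that no positive exponent is possible for the ensemble
average.

\begin{theorem}\label{thm:exact}
Draw a code from ${\cal C}(n,r,\epsilon)$.

(a) If $\eD,\eY\subset\Int$ and $r<\log|\eZ_p|$, then
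$-\frac1n\log P_e^{\rm MAP}(\bD)\to E(r)$ in probability.

(b) For any alphabets, $\Ex P_e^{\rm MAP}(\bD)\ge2^{-O(n/\log n)}$.
\end{theorem}

We now turn to the rate. Let $R^*(n,\xi)$ be the least rate of an RSWC that
has entries in $\eD$ and error probability at most $\xi$. The number of
rows, the matrix, the cells and the decoder may all be chosen freely. Put
\[
\mu=\Ex Y,\quad g(x)=\Ex[Y|X=x],\quad\sigma^2=\Var(Y),\quad
\tau^2=\Ex(Y-g(X))^2,\quad\kappa=\log(\sigma/\tau).
\]
Thus $\tau^2>0$ is the MMSE. We discard letters of probability zero. Call
the source {\em monotone} if there is a function $b$ on $\eX$ for which
$\Ex[b(X)|Y=y]$ is strictly increasing in $y$. This holds whenever the laws
$p_{X|Y}(\cdot|y)$ are linearly independent. In particular, a binary $Y$
that is not independent of $X$ gives a monotone source with $\tau<\sigma$.

\begin{theorem}\label{thm:red}
Let $\eD,\eY\subset\Int$ be finite, and let $\eD$ have elements of both
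signs. Assume that $V>0$ and $\tau<\sigma$, and that either $0\notin\eD$ or
the source is monotone. If $\xi=\xi_n$ satisfies $\xi=o(1/\log n)$ and
$\log(1/\xi)=o(n)$, then
\[
R^*(n,\xi)=H+(1+o(1))\left(\frac{H\log(\sigma^2/\tau^2)}{\log n}
+\sqrt{\frac{2V\ln(1/\xi)}{n}}\right).
\]
\end{theorem}

At the error probability $2^{-cn/\log n}$ of Theorem~\ref{thm:djl}, the
optimal gap to $H$ is therefore of order $1/\sqrt{\log n}$. The first term
dominates when $\log(1/\xi)=o(n/\log^2n)$. For two uniform bits that differ
with probability $\alpha$, its coefficient is
$h_2(\alpha)\log\frac1{4\alpha(1-\alpha)}$, where $h_2$ is the binary
entropy function.

For $\eY=\{0,1\}$, the IP of~\cite{DJL} looks for ${\bf v}\in\{0,1\}^n$ such
that each $\bD_i{\bf v}$, and each sum $\sum_{j:x_j=x}v_j$ with $x\in\eX$,
lies in a prescribed interval. An {\em LP decoder} imposes constraints of
this form on ${\bf v}\in[0,1]^n$, with intervals that may depend on $\bx$
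and the message. It minimizes a linear cost, possibly zero, that depends
only on $\bx$. It succeeds if $\by$ is the unique minimizer. For example, it
succeeds whenever the feasible polytope is integral and $\by$ is the only
solution of the IP.

\begin{theorem}\label{thm:lp}
Let $\eY=\{0,1\}$ and $0<H(Y|X)<H(Y)$. There is a $c>0$, depending only on
$p$, with the following property. Every sequence of RSWCs, with arbitrary
real matrices, for which an LP decoder succeeds with probability tending to
one has $\liminf R\ge H+c$.
\end{theorem}

Finally, the exponential bound holds throughout the interior of the SW
rate-region, with no time-sharing.

\begin{theorem}\label{thm:multi}
Let sources $X_1,\dots,X_k$ with finite real alphabets and joint law $p$ be
encoded by independent codes from ${\cal C}(n,r_a,\epsilon)$,
$1\le a\le k$. With probability at least $1-2^{-cn/\log n}$ over the
matrices, joint minimum entropy decoding has, for every $p$, error
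probability at most $2^{-nE_k+o(n)}$, where
\[
E_k=\min_Q\Bigl[D(Q\|p)+\min_{\emptyset\ne\eL\subseteq\{1,\dots,k\}}
\Bigl|\sum_{a\in\eL}r_a-H_Q(X_\eL|X_{\eL^c})\Bigr|^+\Bigr].
\]
\end{theorem}

In the proofs $n$ is large. The letter $c$ stands for positive constants
that do not depend on $n$ and may change from one use to the next. In
Sections~\ref{sec:exp} and~\ref{sec:multi} they do not depend on $p$ either.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:exp}

We begin with a form of the anti-concentration bound of~\cite{DJL}. The
weight of a vector is its number of nonzero components.

\begin{lemma}\label{lem:small}
Let $\bz\in\eZ^n$ have weight $t\ge1$. For all $u\in\Real$ and $w\ge0$,
\[
\Pr\{|\bD_1\bz-u|\le w\}\le c(1+w)/\sqrt t .
\]
There is a constant $w_0>0$ such that, for $w\le w_0$, this probability is
also at most $\tilde p=\max_dp_D(d)<1$.
\end{lemma}
{\bf Proof:}
The sum $\bD_1\bz$ has variance $\Theta(t)$, and the third absolute moments
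of its terms add up to $O(t)$. Theorem~\ref{thm:be} with $d=1$ gives the
first bound. For the second, let $2w_0$ be smaller than the product of the
least gaps of $\eD$ and $\eY$. Choose $j$ with $z_j\ne0$ and condition on
all entries other than $D_{1j}$. At most one value of $D_{1j}$ then
satisfies the inequality.
\qed

Because the quantizer saturates, a collision depends on both sequences and
not only on their difference. The next lemma removes this dependence for all
sequences at once.

\begin{lemma}\label{lem:hash}
There are an event $\eG$ and a set $\eK\subseteq\eZ^n\setminus\{0\}$, both
determined by $\bD$, and a number $r_n=r-O(\log\log n/\log n)$, such that

(i) $\Pr\{\eG\}\ge1-2^{-cn/\log n}$;

(ii) on $\eG$, any two distinct sequences with the same message have their
difference in $\eK$;

(iii) $\Pr\{\eG\mbox{ and }\bz\in\eK\}\le2^{-nr_n}$ for every $\bz$.
\end{lemma}
{\bf Proof:}
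The operator norm bound gives a constant $c_1$ such that, with probability
at least $1-2e^{-n}$,
\begin{equation}\label{eq:norm}
\|\bD\by\|_2\le c_1n\quad\mbox{for all }\by\in\eY^n .
\end{equation}
In that case at most $c_1^2n^{1-2\epsilon}$ components of any $\bD\by$ lie
outside $I_q$. Let $s=\lceil2c_1^2n^{1-2\epsilon}\rceil$. Let $\eK$ consist
of the nonzero $\bz\in\eZ^n$ such that $|\bD_i\bz|\le\Delta_n$ for at least
$m-s$ rows. Put $t_0=n/\log^3n$. Let $\eG$ be the event that
(\ref{eq:norm}) holds and $\eK$ has no element of weight at most $t_0$. Then
(ii) holds.

For $\bz$ of weight $t$, Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:K}
\Pr\{\bz\in\eK\}\le m^s\bigl(\min(\tilde p,c/\sqrt t)\bigr)^{m-s}.
\end{equation}
Here $m^s=2^{o(m)}$. There are at most $(n|\eZ|)^{t_0}=2^{o(m)}$ vectors of
weight at most $t_0$, so a union bound gives (i). For these vectors the
probability in (iii) is zero. For $t>t_0$, the logarithm of the right side
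of (\ref{eq:K}) is at most
\[
s\log m-(m-s)\bigl(\tfrac12\log n-O(\log\log n)\bigr)
=-nr+O(n\log\log n/\log n),
\]
which proves (iii).
\qed

For a joint type $Q$, let $f_Q$ be the fraction of pairs $(\bx,\by)$ of type
$Q$ on which the MED errs. Each such pair has at most
$(n+1)^{|\eX||\eY|}2^{nH_Q(Y|X)}$ competitors $\by'$ whose empirical
conditional entropy is no larger. For a type $T$ on $\eZ$, let $K_T$ be the
number of elements of $\eK$ of type $T$. Lemma~\ref{lem:hash} gives
\[
\Ex[1_\eG f_Q]\le(n+1)^{|\eX||\eY|}2^{n(H_Q(Y|X)-r_n)},\qquad
\Ex[1_\eG K_T]\le2^{n(H(T)-r_n)}.
\]
Put $r_n'=r_n-2/\log n$. There are polynomially many types. By Markov's
inequality, with probability at least $1-2^{-cn/\log n}$, the event $\eG$
holds and
\begin{equation}\label{eq:types}
f_Q\le2^{-n|r_n'-H_Q(Y|X)|^+},\qquad K_T\le2^{n(H(T)-r_n')}
\quad\mbox{for all }Q,T.
\end{equation}
None of these conditions involves $p$. Fix a matrix that satisfies them.

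\noindent{\bf Bounding $P_e^{\rm MED}$:}
The class of type $Q$ has probability at most $2^{-nD(Q\|p)}$. Summing over
$Q$ gives
\[
P_e^{\rm MED}(\bD)\le(n+1)^{|\eX||\eY|}2^{-n\Erc(r_n')}.
\]

\noindent{\bf Bounding $P_e^{\rm MAP}$:}
The MAP decoder is optimal, so the last bound applies to it too. Moreover,
an error requires a $\bz\in\eK$ with $p(\bx,\by+\bz)\ge p(\bx,\by)$, where
$p$ is taken to be zero outside the alphabet. Since $K_T$ is an integer,
(\ref{eq:types}) forces $K_T=0$ when $H(T)<r_n'$. Therefore
\[
P_e^{\rm MAP}(\bD)\le\sum_{\bz\in\eK}\sum_{\bx,\by}
\sqrt{p(\bx,\by)p(\bx,\by+\bz)}
=\sum_{\bz\in\eK}\prod_jB(z_j)\le(n+1)^{|\eZ|}2^{-n\Eex(r_n')}.
\]
The theorem follows with $\delta_n=r-r_n'+O(n^{-1}\log n)$.
\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

For part (b), choose $x$ and $y\ne y'$ with $p(x,y)p(x,y')>0$. The first two
columns of $\bD$ are equal with probability
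$(\sum_dp_D(d)^2)^m=2^{-O(n/\log n)}$. Suppose they are. A source sequence
that starts with $(x,y),(x,y')$ then has the same message and the same
probability as the sequence with these two letters exchanged. Hence
$P_e^{\rm MAP}(\bD)\ge p(x,y)p(x,y')$.

For part (a), the function $E$ is left-continuous by compactness. So
Theorem~\ref{thm:main} shows that the exponent is at least $E(r)$, and it
remains to bound the error probability from below.

Suppose first that $r<\Rcr$. Under (\ref{eq:norm}), $\bD\by$ is an integer
point in a ball of radius $c_1n$ in $\Real^m$. By a volume bound there are
at most $(cn/\sqrt m)^m=2^{nr+o(n)}$ such points. Theorem~\ref{thm:sp} shows
that the exponent is at most $\Erc(r)\le E(r)$.

For $r\ge\Rcr$ we must show that the kernel vectors counted in
(\ref{eq:types}) really exist. The following lemma is proved in the
Appendix. A law $T$ is called symmetric if $T(z)=T(-z)$.

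\begin{lemma}\label{lem:kernel}
Let $\eD,\eY\subset\Int$. Let $T$ be a symmetric law with support $\eZ_p$
and $H(T)>r$. Let $T_n\to T$ be symmetric types with the same support, and
let $\eT$ be the type class of $T_n$. For $\bz,\bz'\in\eT$ put
$q=\Pr\{\bD_1\bz=0\}$ and $q(\bz,\bz')=\Pr\{\bD_1\bz=\bD_1\bz'=0\}$. Then

(i) $q=\Theta(n^{-1/2})$, and so $q^m=2^{-nr+o(n)}$;

(ii) for each $\bz$, all but $2^{o(n)}$ vectors $\bz'$ satisfy
$q(\bz,\bz')^m\le2^{o(n)}q^{2m}$;

(iii) with probability tending to one, the number $K$ of $\bz\in\eT$ with
$\bD\bz=0$ is at least $|\eT|q^m/2$.
\end{lemma}

Given $T$ as in the lemma, define the law
\[
Q(x,y,y')=T(y'-y)\frac{\sqrt{p(x,y)p(x,y')}}{B(y'-y)}
\qquad(y'-y\in\eZ_p),
\]
and put $h=H_Q(Y'|X,Y)$. Under $Q$ the difference $Y'-Y$ has law $T$, so
$h\le H(T)$. Also $Q$ is symmetric in $y$ and $y'$, which gives
\begin{equation}\label{eq:ident}
D(Q_{XY}\|p)-h=\Ex_Q\log\frac{Q(X,Y,Y')}{\sqrt{p(X,Y)p(X,Y')}}=J(T).
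\end{equation}
Round the entries of $Q$ down to multiples of $1/n$, and add the leftover
mass to one entry $(x,y,y)$ of its support. This gives types $Q_n\to Q$ that
are symmetric in $y$ and $y'$. Let $T_n$ be the law of $Y'-Y$ under $Q_n$.

Let ${\cal A}$ be the set of pairs $(\bx,\by)$ whose type is the
$XY$-marginal of $Q_n$. Each has the same number $N_0=2^{nh+o(n)}$ of
completions $\by'$ to a triple of type $Q_n$. Let $N(\bx,\by)$ count the
completions with $\bD\by'=\bD\by$. Put $\nu=N_0q^m$, and write
$\langle\cdot\rangle$ for the average over ${\cal A}$. Every $\bz\in\eT$ is
the difference $\by'-\by$ in equally many triples. By (iii), with
probability tending to one,
\[
\langle N\rangle=N_0K/|\eT|\ge\nu/2 .
\]
By (ii), and the bound $q(\bz,\bz')\le q$ for the exceptional pairs,
$\Ex\langle N^2\rangle\le2^{o(n)}(\nu^2+\nu)$. By Markov's inequality a
bound of the same form holds for $\langle N^2\rangle$ with probability
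tending to one. The Cauchy-Schwarz inequality now shows that $N\ge1$ on a
fraction of ${\cal A}$ that is at least
\[
\langle N\rangle^2/\langle N^2\rangle\ge2^{-n|r-h|^+-o(n)}.
\]

Group the pairs in ${\cal A}$ by $\bx$ and the message. A pair with $N\ge1$
lies in a group of size at least two, and at most one member of a group is
decoded correctly. The pairs in ${\cal A}$ are equally likely and have total
probability $2^{-nD(Q_{XY}\|p)-o(n)}$. Using (\ref{eq:ident}), with
probability tending to one,
\begin{equation}\label{eq:lower}
-\tfrac1n\log P_e^{\rm MAP}(\bD)\le J(T)+\max(r,h)+o(1).
\end{equation}

It remains to choose $T$. The function $J$ is strictly convex, and its
unconstrained minimizer $T^\circ$ is proportional to $B$. If
$H(T^\circ)>r$, take $T=T^\circ$. Then $Q=Q^\circ$, under which $Y$ and $Y'$
are conditionally i.i.d.\ given $X$. So $h=\Rcr\le r$, and the right side of
(\ref{eq:lower}) is $\Eex(r)+o(1)$.

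If $H(T^\circ)\le r$, the minimizer $T^*$ in the definition of $\Eex(r)$ has
$H(T^*)=r$. It is symmetric because it is unique. Let $T$ be the mixture of
$T^*$ and the uniform law on $\eZ_p$, with weights $1-\eta$ and $\eta$. Then
$H(T)>r$, and the right side of (\ref{eq:lower}) is at most
$J(T)+H(T)+o(1)$. As $\eta\to0$, $J(T)+H(T)$ tends to $\Eex(r)$.
\qed

\section{Proof of Theorem~\ref{thm:red}: achievability}\label{sec:ach}

The code uses a dithered companding quantizer (see~\cite{Ben} for
companding). The analysis thresholds an information density, as in
Shannon's bound~\cite{Sha}. This section needs neither integer alphabets nor
monotonicity.

In this section and the next, put
\[
\gamma=\sqrt{2V\ln(1/\xi)/n},\qquad
\psi(\theta)=\ln\Ex\,e^{\theta(-\log p(Y|X)-H)}
=\tfrac12V\theta^2+O(\theta^3).
\]
Note that $\gamma\to0$. Let $\varphi_s$ be the density of
${\cal N}(0,s^2)$. Let $(U_G,W_G)$ be the Gaussian pair in which
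$W_G\sim{\cal N}(0,\sigma^2-\tau^2)$ and $U_G-W_G\sim{\cal N}(0,\tau^2)$ are
independent. Then $I(U_G;W_G)=\kappa$.

\noindent{\bf The encoder:}
Fix $0<\eta<1/4$ and a zero-mean law $p_D$ on $\eD$ with variance
$\varsigma^2>0$. The matrix has two parts.

The first part has $m_0=\lceil n/\log^3n\rceil$ rows, each quantized with
step $w_0$ over its whole range. It adds $O(1/\log^2n)$ to the rate. Put
$t_1=n/\log^5n$. Since $(n|\eZ|)^{t_1}\tilde p^{\,m_0}<1$,
Lemma~\ref{lem:small} lets us fix these rows so that they separate any two
distinct sequences at Hamming distance at most $t_1$.

The second part has $m$ rows with i.i.d.\ entries of law $p_D$, where $m$ is
chosen below. Let $M=\lfloor n^{1/2-\eta}\rfloor$, and let $F$ be the
distribution function of the density
\[
\lambda(u)=(1-\eta)\varphi_\sigma(u)+\frac{\eta}{\pi(1+u^2)} .
\]
Let $\Theta_1,\dots,\Theta_m$ be independent and uniform on $(0,1)$. Row $i$
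sends
\[
\hat U_i=\lfloor MF(U_i)+\Theta_i\rfloor,\qquad
U_i=\frac1{\varsigma\sqrt n}\sum_jD_{ij}(y_j-\mu).
\]
Once $\bD$ and $\Theta_i$ are fixed, this quantizes $\bD_i\by$ with $M+1$
intervals. Define $U_i'$ and $\hat U_i'$ in the same way from a second
sequence $\by'$. Define $W_i$ like $U_i$, with $g(x_j)$ in place of $y_j$.
The dither gives
\begin{equation}\label{eq:dither}
\Pr\{\hat U_i=\hat U_i'\mid\bD\}=\bigl|1-M|F(U_i)-F(U_i')|\bigr|^+ .
\end{equation}

We need a crude collision bound for all pairs and a sharp one for most
pairs.

\begin{lemma}\label{lem:crude}
If $\by$ and $\by'$ differ in more than $t_1$ places, then
$\Pr\{\hat U_1=\hat U_1'\}\le(\log n)^5/M$.
\end{lemma}
{\bf Proof:}
By Hoeffding's inequality, $|U_1|,|U_1'|\le\log n$ except with probability
$o(1/M)$. On that range $\lambda\ge c/\log^2n$, so a collision forces
$|\bD_1(\by-\by')|\le c\sqrt n(\log n)^2/M$. By Lemma~\ref{lem:small} this
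has probability $O((\log n)^{4.5}/M)$.
\qed

Let $\ell_\infty(u,w)=\log(\varphi_\tau(u-w)/\lambda(u))$. Since
$\lambda\ge(1-\eta)\varphi_\sigma$,
\[
\Ex\ell_\infty(U_G,W_G)\le\kappa-\log(1-\eta)\le\kappa+2\eta .
\]
Also $2^{\ell_\infty(u,w)}\le c(1+u^2)$. Let $\ell$ be $\ell_\infty$ clipped
to $[-A,A]$, so that $2^{\ell_\infty-\ell}\le1+2^{\ell_\infty}$. By
dominated convergence we can fix the constant $A$ so large that
\begin{equation}\label{eq:clip}
\Ex\ell(U_G,W_G)<\kappa+3\eta,\qquad
\Ex\,2^{(\ell_\infty-\ell)(U_G,W_G)}<2^\eta .
\end{equation}
Call a triple $(\bx,\by,\by')$ {\em $\delta$-good} if its type is within
$\delta$ of $p(x,y)p(y'|x)$ in every component.

\begin{lemma}\label{lem:sharp}
There is a $\delta>0$ such that, for large $n$, every $\delta$-good triple
satisfies
\[
\Ex\ell(U_1,W_1)\le\kappa+3\eta,\qquad
\Ex\bigl[2^{-\ell(U_1,W_1)}1\{\hat U_1=\hat U_1'\}\bigr]\le2^\eta/M .
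\]
\end{lemma}
{\bf Proof:}
Otherwise there is a sequence of violating triples, with $n\to\infty$, whose
types converge to $p(x,y)p(y'|x)$. Along it, the covariance matrix of
$(W_1,U_1-W_1,U_1'-W_1)$ tends to the nonsingular matrix
$\mathrm{diag}(\sigma^2-\tau^2,\tau^2,\tau^2)$. Let $f_n(u,w,u')$ be the
zero-mean Gaussian density with the covariance of $(U_1,W_1,U_1')$. By
Theorem~\ref{thm:be}, it gives the probability of every convex set up to an
error $O(n^{-1/2})$. In particular $(U_1,W_1)$ converges in law to
$(U_G,W_G)$. As $\ell$ is bounded and continuous, (\ref{eq:clip}) shows that
the first inequality eventually holds.

For the second, the event $\max(|U_1|,|W_1|)>\log n$ contributes $o(1/M)$ by
Hoeffding's inequality. Tile $[-\log n,\log n]^2$ by $O(\log^4n)$ squares
$S$ of side at most $1/\log n$. Let $\omega_S$ be the supremum of
$2^{-\ell}$ on $S$. Let $\lambda_S$ be the infimum of $\lambda$ within
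distance $1/\log n$ of the projection of $S$ on the $u$-axis. Then
$M\lambda_S\ge\log n$. So, for $(U_1,W_1)\in S$, the probability
(\ref{eq:dither}) vanishes if $|U_1'-U_1|\ge1/\log n$, and it is always at
most
\[
\bigl|1-M\lambda_S|U_1'-U_1|\bigr|^+
=\int_0^11\{M\lambda_S|U_1'-U_1|<t\}\,dt .
\]
For each $t$, the set of $(u,w,u')$ with $(u,w)\in S$ and
$M\lambda_S|u'-u|<t$ is convex. Passing to the density $f_n$ therefore costs
$O(n^{-1/2}\log^4n)=o(1/M)$ in total. The triangular function above has
integral $1/(M\lambda_S)$ in $u'$. Hence $M$ times the expectation in the
lemma is at most
\[
\sum_S\int_S\frac{\omega_S}{\lambda_S}\,
\sup_{|u'-u|\le1/\log n}f_n(u,w,u')\,du\,dw+o(1).
\]
The integrand is bounded by $c(1+u^2)e^{-c'(u^2+w^2)}$ for some $c'>0$. It
converges pointwise to the density of $(U_G,W_G)$ multiplied by
$2^{-\ell(u,w)}\varphi_\tau(u-w)/\lambda(u)$. The sum thus tends to
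$\Ex\,2^{(\ell_\infty-\ell)(U_G,W_G)}<2^\eta$. So the second inequality also
holds eventually, a contradiction.
\qed

\noindent{\bf The decoder and the number of rows:}
Put $H'=H+(1+\eta)\gamma$ and
$\eL(\bx)=\{\by':p(\by'|\bx)\ge2^{-nH'}\}$, so that
$|\eL(\bx)|\le2^{nH'}$. The decoder looks for a unique member of $\eL(\bx)$
that agrees with the message. Let
\[
a=\begin{cases}\kappa+4\eta&\mbox{if }\log(1/\xi)\le n/\log^{3/2}n,\\
A&\mbox{otherwise,}\end{cases}
\qquad
m=\left\lceil\frac{nH'+\log(4/\xi)}{\log M-a-\eta}\right\rceil .
\]
Then $m=\Theta(n/\log n)$ and
\begin{equation}\label{eq:m}
2^{nH'}\bigl(2^{a+\eta}/M\bigr)^m\le\xi/4 .
\end{equation}

The average error probability is at most $P_1+P_2+P_3$. Here $P_1$ is the
probability that $\bY\notin\eL(\bX)$. The term $P_2$ is the probability that
some other $\by'\in\eL(\bX)$ has the same message and $(\bX,\bY,\by')$ is
not $\delta$-good. The term $P_3$ is the corresponding probability for
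$\delta$-good triples.

\noindent{\bf Bounding $P_1$:}
The Chernoff bound with $\theta=(1+\eta)\gamma/V$ gives
\[
P_1\le e^{-n(\theta(1+\eta)\gamma-\psi(\theta))}
=\xi^{(1+\eta)^2+o(1)}\le\xi/4 .
\]

\noindent{\bf Bounding $P_2$:}
Each $\by'\in\eL(\bx)$ has $1\le2^{nH'}p(\by'|\bx)$. A triple drawn i.i.d.\
from $p(x,y)p(y'|x)$ fails to be $\delta$-good with probability at most
$2^{-cn}$. So the expected number of candidates $\by'$ relevant to $P_2$ is
at most $2^{nH'-cn}$. Those within distance $t_1$ of $\bY$ never collide
with it. By Lemma~\ref{lem:crude} and (\ref{eq:m}),
\[
P_2\le2^{nH'-cn}\bigl((\log n)^5/M\bigr)^m\le2^{-cn+o(n)}\le\xi/4 .
\]

\noindent{\bf Bounding $P_3$:}
Fix a pair $(\bx,\by)$ that belongs to some $\delta$-good triple, and put
$\Lambda=\sum_{i=1}^m\ell(U_i,W_i)$. In the first case of the definition of
$a$, Lemma~\ref{lem:sharp} and Hoeffding's inequality give
$\Pr\{\Lambda>ma\}\le2^{-cm}\le\xi/4$. In the second case this probability
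is zero. Next, $1\{\Lambda\le ma\}\le2^{ma-\Lambda}$ and the rows are
independent. By Lemma~\ref{lem:sharp}, each $\delta$-good $\by'$ collides
with $\by$ while $\Lambda\le ma$ with probability at most
$(2^{a+\eta}/M)^m$. A union bound and (\ref{eq:m}) give $P_3\le\xi/2$.

Some choice of the matrix and the dithers therefore has error probability at
most $\xi$. Since $n^{-1}\log(4/\xi)=O(\gamma^2)$, its rate is
\[
\bigl(H+(1+\eta)\gamma+O(\gamma^2)\bigr)
\left(1+\frac{a+\eta+o(1)}{(1/2-\eta)\log n}\right)+O(1/\log^2n).
\]
In the first case $a=\kappa+4\eta$. In the second case
$1/\log n=o(\gamma)$, so the value of $a$ does not matter. As $\eta$ is
arbitrary,
\[
R^*(n,\xi)\le H+(1+o(1))(2\kappa H/\log n+\gamma).
\]
\qed

\section{Proof of Theorem~\ref{thm:red}: converse}\label{sec:conv}

We charge a loss to each row. This is in the spirit of Gallager's proof that
parity checks of bounded weight keep a code away from
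capacity~\cite{GalLDPC}. For a row ${\bf d}$ with $M\ge2$ cells and output
$\hat U$, define the {\em loss}
\[
L=\log M-H(\hat U|\bX).
\]
Call a sequence of rows {\em spread} if
$\|{\bf d}\|_\infty/\|{\bf d}\|_2\to0$. Part (a) below uses the fact that a
balanced threshold function is correlated with its linear form, an idea
found in Gotsman and Linial~\cite{GL}.

\begin{lemma}\label{lem:loss}
Let $\tau<\sigma$. Consider a sequence of real rows of any lengths, each
with an interval quantizer. Let their losses be computed under i.i.d.\
sources whose laws tend to $p$.

(a) If $p$ is monotone or the sequence is spread, then $\liminf L>0$.

(b) If the sequence is spread and $M\to\infty$, then $\liminf L\ge\kappa$.
\end{lemma}
{\bf Proof:}
A zero row has $L\ge1$, so we may assume $\|{\bf d}\|_2=1$. Put
$U=\sum_jd_j(Y_j-\Ex Y_j)$ and $W=\Ex[U|\bX]$, and regard the cells as
intervals for $U$. For a spread sequence, $(U,W)$ converges in law to
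$(U_G,W_G)$ by Theorem~\ref{thm:be}.

(a) Let $f$ be the indicator that $U$ lies in one of the top
$\lfloor M/2\rfloor$ cells. It equals $1\{U>t\}$ or $1\{U\ge t\}$ for some
$t$. Put $\alpha=\Ex f$ and $\alpha_0=\lfloor M/2\rfloor/M\in[1/3,1/2]$. The
loss is the expected divergence of the law of $\hat U$ given $\bX$ from the
uniform law. Data processing and Pinsker's inequality give
\[
L\ge\Ex\bigl(\Ex[f|\bX]-\alpha_0\bigr)^2
=\Var\bigl(\Ex[f|\bX]\bigr)+(\alpha-\alpha_0)^2 .
\]
Suppose that $L\to0$ along a subsequence. Then eventually
$\alpha\in[1/4,3/4]$. Also $\Cov(f,S)\to0$ for any functions $S$ of $\bX$
with bounded variance. We show that this is impossible.

In the spread case, $t$ is bounded by Chebyshev's inequality, so we may
assume $t\to t_\infty$. Since $\Ex W^2$ is bounded,
\[
\Cov(f,W)\to\Ex[W_G1\{U_G>t_\infty\}]
=(1-\tau^2/\sigma^2)\,\Ex[U_G1\{U_G>t_\infty\}]>0 .
\]

In the monotone case, take $S=\sum_jd_jb(X_j)$ and put
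$\bar b(y)=\Ex[b(X)|Y=y]$. There is a $\beta>0$ such that
$\bar b(y)-\beta y$ is nondecreasing for all laws close to $p$. The function
$y\mapsto d_j\Ex[f|Y_j=y]$ is nondecreasing too. Two nondecreasing functions
of $Y_j$ have nonnegative covariance. As $f$ is a function of $\bY$,
\begin{align*}
\Cov(f,S)&=\sum_jd_j\Cov(f,\bar b(Y_j))\ \ge\ \beta\,\Cov(f,U)\\
&=\beta\,\Ex\bigl[|f-\alpha|\,|U-t|\bigr]
\ \ge\ \tfrac\beta4\Ex|U-t|\ \ge\ \tfrac\beta8\Ex|U| .
\end{align*}
The last step uses $|t|=|\Ex(U-t)|\le\Ex|U-t|$. By H\"older's inequality,
$\Ex|U|\ge(\Ex U^2)^{3/2}(\Ex U^4)^{-1/2}$. This is bounded away from zero,
because $\Ex U^2\to\sigma^2$ and $\Ex U^4$ is bounded.

(b) It is enough to treat subsequences on which $L$ is bounded. Let $\rho$
be the largest probability of a cell. Then
$H(\hat U)\le1+(1-\rho)\log M$, so $\rho\le(L+1)/\log M\to0$. Fix a
partition of $\Real$ into finitely many intervals, and write $[u]$ for the
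part containing $u$. Only a bounded number of cells meet more than one part.
Hence $H([U]\mid\hat U)\to0$, and
\[
L\ge I(\hat U;\bX)\ge I([U];[W])-o(1)=I([U_G];[W_G])-o(1).
\]
The supremum of the last mutual information over partitions is
$I(U_G;W_G)=\kappa$.
\qed

Take any sequence of codes with entries in $\eD$ and error probability at
most $\xi$, and fix $0<\eta<1$. We evaluate the codes under the tilted
source
\[
Q(x,y)=p(x,y)\,e^{\theta(-\log p(y|x)-H)-\psi(\theta)}.
\]
Here $\theta=(1-\eta)\gamma/V$ if $\xi\le1/n$, and $\theta=0$ otherwise.
Then $Q\to p$, and
\begin{equation}\label{eq:HQ}
H_Q(Y|X)=H+\psi'(\theta)-D(Q_{Y|X}\|p_{Y|X}|Q_X)=H+\theta V+O(\theta^2).
\end{equation}
Let $\xi'$ be the error probability under $Q$. If $\theta=0$ then
$\xi'\le\xi$. Otherwise H\"older's inequality gives
\[
\xi'\le\xi^\eta\exp\bigl(n(1-\eta)\psi(\gamma/V)-n\psi(\theta)\bigr)
=\xi^{\eta^2+o(1)}.
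\]
In both cases $\xi'=o(1/\log n)$.

Let $h_i=H_Q(\hat U_i|\bX)$, and let $L_i$ be the loss of row $i$ under $Q$.
By the definition of the loss and by Fano's inequality,
\begin{equation}\label{eq:fano}
nR=\sum_i(h_i+L_i),\qquad
\sum_ih_i\ge nH_Q(Y|X)-1-n\xi'\log|\eY| .
\end{equation}
We claim that, uniformly in $i$,
\begin{equation}\label{eq:row}
L_i\ge(2\kappa-o(1))\,h_i/\log n .
\end{equation}
In each of the two cases below, uniformity follows by applying
Lemma~\ref{lem:loss} to a row of least loss for each $n$.

Case I: $h_i\le\sqrt{\log n}$. If $0\notin\eD$, every sequence of rows of
growing length is spread. Otherwise $p$ is monotone. In either event
Lemma~\ref{lem:loss}(a) gives $L_i\ge c$, which implies (\ref{eq:row}).

Case II: $h_i>\sqrt{\log n}$. Such a row has at least $2^{\sqrt{\log n}}$
cells and at least $\sqrt{\log n}/\log|\eY|$ nonzero entries. These rows are
therefore spread, and Lemma~\ref{lem:loss}(b) gives $L_i\ge\kappa-o(1)$. On
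the other hand, $\bD_i\bY$ is integer-valued with variance $v=O(n)$. By the
maximum entropy bound~\cite{CT},
\[
h_i\le\tfrac12\log\bigl(2\pi e(v+\tfrac1{12})\bigr)\le\tfrac12\log n+O(1).
\]
This proves (\ref{eq:row}).

From (\ref{eq:HQ}), (\ref{eq:fano}) and (\ref{eq:row}),
\[
R\ge\Bigl(1+\frac{2\kappa-o(1)}{\log n}\Bigr)
\bigl(H+\theta V-O(\theta^2)-o(1/\log n)\bigr).
\]
Either $\theta V=(1-\eta)\gamma$, or $\theta=0$ and $\gamma=o(1/\log n)$. As
$\eta$ is arbitrary,
\[
R^*(n,\xi)\ge H+(1-o(1))(2\kappa H/\log n+\gamma).
\]
Since $2\kappa=\log(\sigma^2/\tau^2)$, Theorem~\ref{thm:red} is proved.
\qed

\section{LP decoding: Proof of Theorem~\ref{thm:lp}}\label{sec:lp}

For random matrices it is known that an LP over the cube needs linearly many
equations to isolate a vertex~\cite{MR}. We need a statement of this kind
for every matrix.

Fix $\bx$, and let ${\cal S}(\bx)$ be the set of $\by$ on which the decoder
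succeeds. The constraints involve $k=m+|\eX|$ linear forms, which do not
depend on the message. We claim that there are no $k+1$ coordinates on which
${\cal S}(\bx)$ shows all $2^{k+1}$ patterns.

Suppose there are. Choose ${\bf w}\ne0$ supported on these coordinates such
that all $k$ forms vanish at ${\bf w}$. Changing its sign if necessary, we
may assume that its cost is at most zero. Choose $\by\in{\cal S}(\bx)$ with
$y_j=0$ where $w_j>0$ and $y_j=1$ where $w_j<0$. For small $t>0$, the point
$\by+t{\bf w}$ is feasible and costs no more than $\by$. This contradicts
uniqueness and proves the claim.

By the Sauer-Shelah lemma~\cite{Sau}, the claim implies
$|{\cal S}(\bx)|\le\sum_{j\le k}\binom nj$. For $k\le n/2$ this is at most
$2^{nh_2(k/n)}$. On the other hand, success with probability tending to one
requires $\max_\bx|{\cal S}(\bx)|\ge2^{nH-o(n)}$, because
$-\frac1n\log p(\bY|\bX)\to H$ in probability. Hence
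\[
m\ge(h_2^{-1}(H)-o(1))\,n,
\]
where $h_2^{-1}$ takes values in $[0,1/2]$.

The source is monotone and has $\tau<\sigma$. By Lemma~\ref{lem:loss}(a),
the infimum $c_0$ of the loss under $p$, over all real rows and all interval
quantizers, is positive. Now (\ref{eq:fano}) with $Q=p$ gives
$R\ge H+c_0h_2^{-1}(H)-o(1)$.
\qed

\section{Several encoders: Proof of Theorem~\ref{thm:multi}}\label{sec:multi}

Let $\eG_a$ and $r_{a,n}$ be given by Lemma~\ref{lem:hash} for encoder $a$.
Fix a tuple of source sequences of joint type $Q$. Consider the competing
tuples that differ from it exactly in the sources indexed by $\eL$ and have
no larger empirical entropy. There are at most
$n^{O(1)}2^{nH_Q(X_\eL|X_{\eL^c})}$ of them. The matrices are independent.
So the probability that all the $\eG_a$ hold and a given competitor produces
the same messages is at most $\prod_{a\in\eL}2^{-nr_{a,n}}$.

Summing over $\eL$ bounds the expectation, on $\bigcap_a\eG_a$, of the
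fraction $f_Q$ of the type class that is decoded wrongly. Apply Markov's
inequality as in (\ref{eq:types}). With probability at least
$1-2^{-cn/\log n}$, every $Q$ satisfies
\[
-\tfrac1n\log f_Q\ge\min_{\eL\ne\emptyset}
\Bigl|\sum_{a\in\eL}r_a-H_Q(X_\eL|X_{\eL^c})\Bigr|^+-o(1).
\]
The theorem follows by summing $2^{-nD(Q\|p)}f_Q$ over $Q$.
\qed

\section{Conclusion}\label{sec:concl}

At a fixed rate below the critical rate, RSWCs come arbitrarily close to the
optimal error exponent. As the rate approaches $H(Y|X)$, codes with bounded
integer entries pay an extra term of order $1/\log n$, which
Theorem~\ref{thm:red} identifies.

Several questions are not settled here. Above the critical rate, $E(r)$ is
exact for the random ensemble, but structured matrices can do better, and we
do not know the best exponent over all RSWCs. The converse in
Theorem~\ref{thm:red} rests on Fano's inequality and does not cover a
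constant error probability. Theorem~\ref{thm:lp} concerns the direct
relaxation of the IP, and does not exclude linear programs with auxiliary
variables or other efficient decoders.

\appendix[Proof of Lemma~\ref{lem:kernel}]

Dividing by a common factor, we may assume that $\eZ_p$ generates $\Int$.
Every $\bz\in\eT$ has $\sum_jz_j=0$. So shifting and rescaling the entries
of $\bD$ changes none of the events in the lemma. We may therefore assume
that the entries are integers and that the differences of points in their
support generate $\Int$. Let $\chi$ and $\varsigma^2$ be the characteristic
function and the variance of $D_{11}-\Ex D_{11}$. Then
$|\chi(u)|\le\exp(-c\,\mathrm{dist}(u,2\pi\Int)^2)$.

\noindent{\bf A local limit estimate:}
Put $\beta=\frac12\min_{z\in\eZ_p}T(z)^2$, and let $d\in\{1,2\}$. Suppose
that $v_1,\dots,v_n\in\eZ_p^d$ sum to zero and that every element of
$\eZ_p^d$ occurs at least $\beta n$ times among them. Then
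$\Sigma=\varsigma^2\sum_jv_jv_j^T$ has eigenvalues $\Theta(n)$. We claim
that, uniformly,
\begin{equation}\label{eq:llt}
\Pr\Bigl\{\sum_jD_{1j}v_j=0\Bigr\}
=\frac{1+O(1/n)}{(2\pi)^{d/2}\sqrt{\det\Sigma}} .
\end{equation}
By Fourier inversion, the probability equals
\[
(2\pi)^{-d}\int_{[-\pi,\pi]^d}\prod_j\chi(\theta\cdot v_j)\,d\theta .
\]
Since $0\in\eZ_p$, the set $\eZ_p^d$ generates $\Int^d$. The integrand
therefore has modulus at most $e^{-cn\|\theta\|^2}$, and the region
$\|\theta\|>n^{-2/5}$ is negligible. On the remaining region, a Taylor
expansion of $\ln\chi$ shows that the integrand equals
\[
e^{-\theta^T\Sigma\theta/2}
\bigl(1+iP(\theta)+O(n\|\theta\|^4+n^2\|\theta\|^6)\bigr),
\]
where $P$ is a real cubic form. The term with $P$ is odd and integrates to
zero. The remainder gives a relative error $O(1/n)$. This proves
(\ref{eq:llt}), and the case $d=1$ gives (i).

\noindent{\bf Proof of (ii):}
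Call $(a,b)\in\eZ_p^2$ frequent if $(z_j,z_j')=(a,b)$ for at least
$t_0=n/\log^3n$ indices $j$. Suppose that two frequent pairs are linearly
independent. Condition on the entries of $\bD_1$ outside their two index
sets. The equations $\bD_1\bz=\bD_1\bz'=0$ then prescribe the sum of the
entries over each set. These two sums are independent. By
Lemma~\ref{lem:small}, applied to the centered entries,
\[
q(\bz,\bz')\le c/t_0\le cq^2\log^3n .
\]
This is the required bound, since $(c\log^3n)^m=2^{o(n)}$.

Otherwise all frequent pairs lie on one line through the origin. Some
frequent pair $(a,b)$ has $a\ne0$, because $\bz$ has weight $\Theta(n)$.
Thus $z_j'=(b/a)z_j$ for all but at most $|\eZ_p|^2t_0$ indices. For a given
$\bz$ there are only $2^{o(n)}$ such vectors $\bz'$.

\noindent{\bf Proof of (iii):}
The mean $\Ex K=|\eT|q^m=2^{n(H(T)-r)+o(n)}$ is exponentially large. Fix
$\bz\in\eT$, and let $\bz'$ be uniform on $\eT$. By symmetry,
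\begin{equation}\label{eq:second}
\Ex K^2/(\Ex K)^2=\Ex_{\bz'}\bigl[q(\bz,\bz')^m/q^{2m}\bigr].
\end{equation}
Put $\varrho=\bz\cdot\bz'/\|\bz\|_2^2$, which has mean zero. The
concentration inequality for permutations gives
$\Pr\{|\varrho|>u\}\le2e^{-cnu^2}$. It also shows that, except with
probability $2^{-cn}$, every element of $\eZ_p^2$ occurs at least $\beta n$
times among the pairs $(z_j,z_j')$. For such $\bz'$, the number $|\varrho|$
is bounded away from $1$, and (\ref{eq:llt}) gives
\[
q(\bz,\bz')/q^2=(1-\varrho^2)^{-1/2}(1+O(1/n))\le e^{c\varrho^2+c/n}.
\]
Since $m=o(n)$, these vectors contribute at most
$e^{cm/n}\,\Ex e^{cm\varrho^2}=1+O(m/n)$ to (\ref{eq:second}). Of the
remaining vectors, those that obey the bound in (ii) contribute at most
$2^{-cn+o(n)}$. The exceptions in (ii) contribute at most
$2^{o(n)}/(|\eT|q^m)=o(1)$. Hence $\Ex K^2=(1+o(1))(\Ex K)^2$, and
Chebyshev's inequality gives (iii).
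\qed

\end{document}
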